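# A short proof of finite termination for the Owen–Mehrotra disjunctive cutting plane procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof that the cutting plane algorithm of Owen and Mehrotra, applied to a mixed-integer linear program with a bounded LP-relaxation, finds an ε-optimal solution or detects infeasibility in finitely many iterations. The proof follows one vertex of each relaxation, a minimizer of a slightly concave perturbation of the objective, and rests on one elementary inequality at that vertex. It also shows that one suitably chosen cut per iteration is enough, and it recovers the convergence of Owen and Mehrotra's convexification procedure.

**Key words.** mixed integer programming – disjunctive cuts – finite termination

## 1. Introduction

For mixed binary programs, Balas, Ceria and Cornuéjols [2] obtained a finite cutting plane algorithm from disjunctions on single variables. Owen and Mehrotra [9] studied the corresponding disjunctions for general-integer variables over a bounded LP-relaxation. They observed that cutting only at the current optimal vertex can fail, and proposed cutting at every γ-optimal vertex. Their main theorem [9, Theorem 4] says that this algorithm stops finitely with an ε-optimal solution or with the conclusion that the problem is infeasible. They also showed that repeated convexification in single variables converges to the mixed-integer hull [9, Theorem 3].

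The convexification theorem was later extended by Del Pia and Weismantel [6] and by Averkov [1]. Finite algorithms that use disjunctions with more terms were given by Jörg [7] and by Chen, Küçükyavuz and Sen [5]. For the termination theorem itself, the proof in [9] is the only one we know. It starts from an optimal extreme point of the limit of the relaxations and approximates that point by vertices, using Carathéodory's theorem (Lemma 2 there). It then needs a continuity property of disjunctive hulls (compare Lemma 1 there), and it treats three cases separately. Related work also relies on the extreme point structure of convex sets, through the cap lemma; see [1] and Qiu and Davarnia [10].

In this paper we choose the vertices first and take a limit afterwards. In each relaxation we minimize $c^Tx-\eta|x|^2$, where $|\cdot|$ is the Euclidean norm and $\eta>0$ is small and fixed. The minimizer is a near-optimal vertex, and the cut at this vertex is deep unless the vertex is nearly integral. Consequently every accumulation point of these vertices is feasible, and the rounding step stops the algorithm. The argument needs no extreme points of a limit set, no limits of convex hulls, and no separate treatment of infeasible problems in proving termination.

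The ingredients have precedents. Our vertex is a point of the relaxation farthest from $c/(2\eta)$, and farthest points are familiar from the proof of Straszewicz's theorem on exposed points [11]. Testing each cut at an accumulation point goes back to Kelley [8]. Closest to our inequality is the work of Bhardwaj and Narayanan [4], who bound the split rank of rational pure-integer polyhedra using the gap between a convex function and its tangent on the two sides of a split. Lemma 1(b) below is a quadratic instance of that mechanism. Our contribution is the observation that one fixed quadratic perturbation selects a vertex that the algorithm of [9] already cuts, and that this vertex alone forces termination.

We fix notation in Sect. 2. In Sect. 3 we prove the one lemma that we need and apply it to the convexification procedure. In Sect. 4 we state the algorithm and prove the main result, Theorem 2, which uses only Lemma 1 from Sect. 3.

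## 2. Variable disjunctions

We consider the problem

$$\text{minimize } c^Tx \quad\text{subject to } x\in F, \tag{MILP}$$

where

$$K=\{x\in\mathbb R^n \mid Ax\ge b\},\qquad F=\{x\in K\mid x_j\in\mathbb Z \text{ for } j=1,\dots,p\}.$$

As in [9], the set $K$ is bounded. Fix $R$ such that $|x|\le R$ for all $x\in K$. The data need not be rational, and $F$ may be empty. A point $\bar x\in F$ is *ε-optimal* if $c^T\bar x<c^Tx+\varepsilon$ for all $x\in F$.

For a polytope $S\subseteq K$, an index $j\in\{1,\dots,p\}$ and $\beta\in\mathbb Z$, let

$$\mathcal P^j_\beta(S)=\operatorname{conv}\{x\in S\mid x_j\le\beta \text{ or } x_j\ge\beta+1\}.$$

This is a possibly empty polytope that contains $F\cap S$. We write $\operatorname{ext}(S)$ for the set of vertices of $S$, and $\delta(t)$ for the distance from $t\in\mathbb R$ to the nearest integer. The function $\delta$ is continuous. Finally, $\|\cdot\|$ denotes an arbitrary fixed norm, the one used to generate cuts.

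## 3. Convexification procedure

In this section we first examine a single relaxation. We then apply the result to the sequence of relaxations produced by repeated convexification.

### 3.1. The perturbed objective

For $c\in\mathbb R^n$ and $\eta>0$, define

$$q(x)=c^Tx-\eta|x|^2 .$$

Since $K$ is bounded and all norms on $\mathbb R^n$ are equivalent, there is a constant $L>0$ such that

$$(c-2\eta v)^Ty\le \eta L\|y\|\qquad\text{for all } v\in K,\ y\in\mathbb R^n. \tag{1}$$

**Lemma 1.** *Let $S\subseteq K$ be a nonempty polytope, and let $v$ minimize $q$ over $S$. Then*

*(a) $v\in\operatorname{ext}(S)$, and $c^Tv\le c^Tx+\eta R^2$ for all $x\in S$;*

*(b) $\delta(v_j)^2\le L\|x-v\|$ for all $j\in\{1,\dots,p\}$ and all $x\in\mathcal P^j_{\lfloor v_j\rfloor}(S)$.*

*Proof.* For $x\in S$, the inequality $q(x)\ge q(v)$ reads

$$c^T(x-v)\ge\eta\,(|x|^2-|v|^2).$$

The right side is at least $-\eta R^2$, which gives the inequality in (a). Put $w=c-2\eta v$. Subtracting $2\eta v^T(x-v)$ from both sides, we obtain

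$$w^T(x-v)\ge\eta|x-v|^2\qquad\text{for all } x\in S. \tag{2}$$

Thus $v$ is the unique minimizer of $w^Tx$ over $S$, and so it is a vertex.

If $x\in S$ satisfies $x_j\le\lfloor v_j\rfloor$ or $x_j\ge\lfloor v_j\rfloor+1$, then $|x-v|\ge\delta(v_j)$, and (2) gives

$$w^T(x-v)\ge\eta\,\delta(v_j)^2 .$$

This inequality is linear in $x$, so it holds on the convex hull $\mathcal P^j_{\lfloor v_j\rfloor}(S)$ of these points. Now (b) follows from (1). □

### 3.2. Convergence in the limit

Let $\mathcal C_j(S)=\operatorname{conv}\{x\in S\mid x_j\in\mathbb Z\}$. The convexification procedure of [9] sets $P^0=K$ and

$$P^{i+1}=\mathcal C_1(\mathcal C_2(\cdots\mathcal C_p(P^i)\cdots)).$$

Each $\mathcal C_j$ preserves inclusions, maps a polytope to a polytope inside it, and removes no point of $F$. Hence the $P^i$ are nested polytopes containing $\operatorname{conv}(F)$, and

$$P^{i+1}\subseteq\mathcal C_j(P^i)\subseteq\mathcal P^j_\beta(P^i)\qquad\text{for all } j\in\{1,\dots,p\},\ \beta\in\mathbb Z. \tag{3}$$

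**Theorem 1** ([9, Theorem 3]). *For bounded $K$ we have $\bigcap_i P^i=\operatorname{conv}(F)$, and every open set containing $\operatorname{conv}(F)$ contains $P^i$ for all large $i$.*

*Proof.* Let $y\in\bigcap_iP^i$. Take any $c\in\mathbb R^n$ and $\eta>0$, and let $v^i$ minimize $q$ over $P^i$. A subsequence of $\{v^i\}$ converges to some $\hat x\in\bigcap_iP^i$. By (3) and Lemma 1(b), $\delta(v^i_j)^2\le L\|\hat x-v^i\|$ for all $i$ and all $j\le p$. Passing to the limit gives $\hat x\in F$, and Lemma 1(a) gives $c^T\hat x\le c^Ty+\eta R^2$.

Since $c$ and $\eta$ are arbitrary, no hyperplane strictly separates $y$ from the nonempty compact set $\operatorname{conv}(F)$. Thus $y\in\operatorname{conv}(F)$, and the equality follows.

If $U\supseteq\operatorname{conv}(F)$ is open, then the nested compact sets $P^i\setminus U$ have empty intersection, so they are eventually empty. □

## 4. The cutting plane algorithm for MILP

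This section has two parts. We first illustrate the role of the perturbation with a two-variable example. We then state the algorithm of [9] and prove that it is finite.

### 4.1. Geometrical example

For $0<h\le\frac12$, let $T_h$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(\frac12,h)$. Take $p=1$ and $c=(0,-1)$. The apex is optimal for the LP-relaxation, and its first component is as fractional as possible. However, $\mathcal P^1_0(T_h)$ is the base of the triangle, at Euclidean distance only $h$ from the apex. So a very fractional optimal vertex may admit only very shallow cuts.

The perturbed objective avoids such vertices. It equals $-\eta$ at $(1,0)$ and $-h-\eta(\frac14+h^2)$ at the apex, so the apex can minimize $q$ only if $h\ge\eta/2$. For smaller $h$ the minimizer is $(1,0)$, which is feasible and within $h$ of the LP bound.

### 4.2. The algorithm and its termination

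The algorithm [9, Fig. 2] has parameters $\gamma>0$, $\varepsilon>0$ and $\bar\varepsilon\in(0,\frac12]$. It starts with $S^0=K$, and iteration $i=0,1,2,\dots$ consists of three steps.

1. *Vertices.* If $S^i=\emptyset$, stop and report infeasibility. Otherwise set
$$z^i=\min_{x\in S^i}c^Tx,\qquad \Omega^i=\{x\in\operatorname{ext}(S^i)\mid c^Tx-z^i\le\gamma\}.$$

2. *Rounding.* For each $v\in\Omega^i$ with $\delta(v_j)<\bar\varepsilon$ for all $j\le p$, let $d_j$ be the integer nearest to $v_j$, and let
$$\bar S=\{x\in S^i\mid x_j=d_j\text{ for } j=1,\dots,p\}.$$
If $\bar S\ne\emptyset$, find a vertex $\bar x$ of $\bar S$ that minimizes $c^Tx$. If $c^T\bar x-z^i<\varepsilon$, stop and return $\bar x$.

3. *Cutting.* For each $v\in\Omega^i$ and each $j\le p$ with $v_j\notin\mathbb Z$, let $Q=\mathcal P^j_{\lfloor v_j\rfloor}(S^i)$. If $Q=\emptyset$, stop and report infeasibility. Otherwise let $x^*$ minimize $\|x-v\|$ over $Q$, and generate the cut
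$$\xi^Tx\ge\xi^Tx^*,$$
where $\xi$ is a subgradient of $x\mapsto\|x-v\|$ at $x^*$ for which the cut is valid on $Q$. Add all these cuts to $S^i$ to obtain $S^{i+1}$.

The subgradient in Step 3 exists by the standard optimality condition [3, Theorem 3.4.3], which is also the source of validity in [9]. It states that $x^*\in Q$ minimizes a convex function $f:\mathbb R^n\to\mathbb R$ over a convex set $Q$ if and only if $f$ has a subgradient $\xi$ at $x^*$ with $\xi^T(x-x^*)\ge0$ for all $x\in Q$.

The words "some subgradient" in [9] must be read in this way when the norm is not smooth. For example, take $S^i=T_{1/2}$, the maximum norm, and the apex as $v$. Then $x^*=(0,0)$ is a nearest point and $(-1,0)$ is a subgradient there, but the resulting inequality removes the feasible point $(1,0)$. We use the validity of the cuts only to show that the output is correct.

We now prove the main result.

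**Theorem 2** ([9, Theorem 4]). *Let $K$ be bounded. For every norm and all $\gamma>0$, $\varepsilon>0$ and $\bar\varepsilon\in(0,\frac12]$, the algorithm stops after finitely many iterations. It either returns an ε-optimal solution of MILP or correctly reports that $F=\emptyset$.*

*Proof.* If $F\subseteq S^i$, then $F$ lies in every set $Q$ of Step 3, and hence in $S^{i+1}$. By induction, $F$ lies in every relaxation, so a report of infeasibility is correct. A returned point $\bar x$ lies in $F$ and satisfies $c^T\bar x<z^i+\varepsilon\le c^Tx+\varepsilon$ for all $x\in F$.

Suppose that the algorithm never stops. Fix $\eta>0$ with $\eta R^2<\min\{\gamma,\varepsilon\}$, and let $v^i$ minimize $q$ over $S^i$. By Lemma 1(a),

$$v^i\in\Omega^i\qquad\text{and}\qquad c^Tv^i-z^i\le\eta R^2. \tag{4}$$

Since the $S^i$ are nested and compact, a subsequence of $\{v^i\}$ converges to a point $\hat x$ that lies in every $S^i$.

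Let $j\le p$. If $v^i_j\notin\mathbb Z$, then Step 3 generates a cut $\xi^Tx\ge\xi^Tx^*$ for $v^i$ and $j$, and $\hat x\in S^{i+1}$ satisfies it. The subgradient inequality gives

$$\|\hat x-v^i\|\ \ge\ \|x^*-v^i\|+\xi^T(\hat x-x^*)\ \ge\ \|x^*-v^i\|.$$

Applying Lemma 1(b) to $x^*$, we obtain

$$\delta(v^i_j)^2\le L\|\hat x-v^i\|. \tag{5}$$

This also holds trivially if $v^i_j\in\mathbb Z$. Passing to the limit along the subsequence shows that $\hat x_j\in\mathbb Z$ for every $j\le p$.

Now take $i$ in the subsequence so large that

$$|v^i_j-\hat x_j|<\bar\varepsilon\ \text{ for all } j\le p,\qquad c^T(\hat x-v^i)<\varepsilon-\eta R^2 .$$

Step 2 rounds $v^i$ to $d=(\hat x_1,\dots,\hat x_p)$, so $\hat x\in\bar S$. By (4), the point $\bar x$ found there satisfies

$$c^T\bar x-z^i\ \le\ c^T(\hat x-v^i)+(c^Tv^i-z^i)\ <\ \varepsilon .$$

The algorithm therefore stops in iteration $i$, a contradiction. □

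Most of the cuts generated in Step 3 play no part in this proof.

**Corollary 1.** *Fix $\eta>0$ with $\eta R^2<\min\{\gamma,\varepsilon\}$. Theorem 2 remains true if Step 3 is carried out for only one pair in each iteration, namely a minimizer $v^i$ of $q$ over $\Omega^i$ and an index $j\le p$ that maximizes $\delta(v^i_j)$.*

*Proof.* By Lemma 1(a), every minimizer of $q$ over $S^i$ lies in $\Omega^i$, so $v^i$ minimizes $q$ over $S^i$. The termination argument uses the cuts only to obtain (5), and (5) for an index maximizing $\delta(v^i_j)$ implies (5) for all indices. The correctness argument is unchanged. □

## 5. Conclusions

We have derived the termination theorem and the convexification theorem of Owen and Mehrotra, for bounded relaxations, from the single inequality (2). The proof also explains why cutting at near-optimal vertices helps. The tolerance γ leaves room for a fixed strictly concave perturbation of the objective. At a minimizer of that perturbation, the depth of the cut is at least a constant times the squared fractionality, and the constant is the same in every iteration.

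By Corollary 1, one cut per iteration suffices. Selecting its vertex still requires a search of $\Omega^i$ or the solution of a concave minimization problem, so we make no claim about computational efficiency.
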